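# Measuring Annotator Accuracy from Inter-rater Agreement: Optimal Rates in Samples, Classes and Annotators

Claude

*Autonomous unpublished manuscript*

## Abstract

When a dataset is labelled several times, we observe how often the annotators agree but not how often they are right. Bucarelli et al. pass from agreement to accuracy through Cohen's κ when the noise is uniform. Otherwise they estimate the whole noise transition matrix, with a guarantee that needs more than $C^3$ samples for $C$ classes. We ask how much data the accuracy alone requires in their noise model. For a known uniform class distribution, we: (i) determine the minimax error up to constants, jointly in the number of samples $n$, classes $C$ and annotators $H\le\sqrt n$; (ii) attain it with an estimator that also covers non-uniform classes without any commutativity hypothesis; and (iii) show that, for two annotators, κ is asymptotically optimal when $n\ll\sqrt C$ and suboptimal when $n\gg\sqrt C$. In particular, a small constant error $\epsilon$ takes $C^{1-\Theta(H\epsilon)}$ samples, fewer than there are classes. For $n\ge C\log C$ the optimal error is of order $(C/(nH^2\log^3C))^{1/4}$.

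## 1. Introduction

The quality of a labelled dataset is usually audited by sending a subset to several annotators and reporting an inter-annotator agreement (IAA) score. The score stands in for the number one would like to report, the probability that a label is correct. We call this number the *accuracy*.

Bucarelli, Cassano, Siciliano, Mantrach and Silvestri [4] connect the two for annotators who share a symmetric noise transition matrix $T$ with diagonal above $1/2$. If classes and mistakes are both uniform, the accuracy is $1/C+(1-1/C)\sqrt\kappa$, where κ is Cohen's coefficient [6]. For general $T$, they recover the whole matrix as a square root of the normalized agreement matrix.

Neither route suits a large taxonomy. If mistakes concentrate on similar classes, the formula in κ can overstate the accuracy by twenty percentage points (Section 5). And an audit with fewer samples than classes leaves many classes unseen, so $T$ cannot be estimated. The accuracy, however, is a single number and might be cheaper than $T$. We determine how much cheaper it is, and how much each further annotator helps.

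**Motivation and Contributions:** We know of no earlier result on the cost of estimating the accuracy in this model. Our contributions are: i- matching upper and lower bounds in $(n,C,H)$, logarithmic factors included; ii- a label aggregation rule that preserves the symmetry of $T$, so that the gain from more annotators multiplies the gain from more samples; and iii- the sample size at which κ stops being optimal.

## 2. Related works

Three lines of work are close to ours: i) noise rate estimation, ii) estimation from repeated labels, and iii) estimation of non-smooth functionals.

**Noise Rate Estimation** In the Dawid–Skene model [7], transition matrices can be estimated from third-order statistics [20, 21], or from pairwise statistics under structural conditions [4, 9]. These methods target every entry of the matrices. Bonald and Combes [3] obtain minimax rates for individual reliabilities on binary tasks. Purificato et al. [15] use an estimate of $T$ to certify that majority vote is optimal. We target one functional of $T$, including at sample sizes where $T$ cannot be estimated.

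**Repeated Labels** Ishida et al. [10] estimate the Bayes error by averaging a function of the votes on each sample. For $n$ coins tossed $H$ times each, the distribution of biases can be learned with Wasserstein error $1/H+1/\sqrt{H\log n}$, for $H$ up to a small power of $n$ [17, 18]. Threshold metrics such as majority-vote accuracy are studied in [22]. Our rate coincides with that of [17, 18] when $n\le\sqrt C$. For larger $n$ it falls below their $1/H$ floor, because different samples share classes.

**Non-smooth Functionals** Polynomial approximation and moment-matching priors go back to Lepski, Nemirovski and Spokoiny [14] and Cai and Low [5], and we use both. Moment methods have been applied to spectra of covariance matrices [12], partially observed matrices [11] and matrices in Gaussian noise [16], and recently to quantum spectra and fidelity [1, 13]. The expansion of a Chebyshev recursion driven by independent batches is taken from stochastic power iteration [19]. In these works the observation model fixes the matrix. Here we can choose it, through the aggregation rule. The main new step, Lemma 4.4, compares the aggregated matrix with the original one.

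## 3. Problem formulation

### 3.1. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\preceq$ for the semidefinite order. For a function $\varphi$, $\|\varphi\|_\infty$ is its supremum norm on $[0,1]$, and $\varphi[T]$ is the matrix with entries $\varphi(T_{ij})$.

The letter $K$ denotes a constant that may change between lines, and $x\lesssim y$ means $x\le Ky$. Constants depend only on $\beta$ in Assumption 3. Logarithms are natural.

### 3.2. Background

There are $n$ independent samples. Each has an unobserved class $y\in\{1,\dots,C\}$ with distribution $\nu$, and observed labels $y_1,\dots,y_H$. We put $D=\operatorname{diag}(\nu)$.

**Assumption 1.** *Every annotator $a$ has $\mathbb P(y_a=j\mid y=i)=T_{ij}$, where $T$ is symmetric and $T_{ii}>1/2$ for all $i$.*

**Assumption 2.** *The labels are independent given $y$.*

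**Assumption 3.** *The distribution $\nu$ is known and $\max_i\nu_i\le\beta\min_i\nu_i$.*

Apart from the bound $\beta$, these are the assumptions of [4]. We do not need their further hypothesis that $D$ commutes with $T$. The agreement matrix, with entries $\mathbb P(y_1=i,y_2=j)$, is $M=TDT$. The accuracy is
$$\alpha=\mathbb P(y_1=y)=\operatorname{tr}(DT).$$

**Proposition 3.1.** $\alpha=\operatorname{tr}\big[(D^{1/2}MD^{1/2})^{1/2}\big]$.

*Proof.* $T$ is positive definite by diagonal dominance. Hence $D^{1/2}TD^{1/2}$ is the positive square root of $D^{1/2}MD^{1/2}$. This is the standard solution of a Riccati equation [2]. □

### 3.3. Objective

We seek the minimax error
$$\mathcal R=\inf_{\hat\alpha}\ \sup_T\ \big(\mathbb E(\hat\alpha-\alpha)^2\big)^{1/2},$$
where $T$ ranges over the matrices allowed by Assumption 1. The risk of a fixed estimator is continuous in $T$, so lower bounds may also use matrices with $T_{ii}=1/2$.

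## 4. Main Results

We first state the rate. We then show how to aggregate labels, and finally build the estimator.

### 4.1. The minimax rate

For $n,C,H\ge2$ define
$$\bar C=\min(C,n^2),\qquad L=\log(e\bar C),\qquad u=\log\Big(1+\sqrt{\bar CL/n}\Big),$$
$$\varepsilon=\frac1L\left(\frac uH+\sqrt{\frac uH}\right).\tag{1}$$

**Theorem 4.1.** *Under Assumptions 1–3:*

*(a) $\mathcal R\lesssim\varepsilon+n^{-1/2}$. If $H\le\sqrt n$, then $\mathcal R\lesssim\varepsilon$.*

*(b) If $\nu$ is uniform, then $\mathcal R\gtrsim\varepsilon$.*

*Proof.* See Appendices A.5 and A.6. □

| Regime | Order of $\varepsilon$ |
|---|---|
| $n\le\sqrt C$ | $1/H+1/\sqrt{H\log n}$ |
| $n=C^{1-\theta}$, with $\theta\in(0,\frac12)$ and $H$ fixed, $C\to\infty$ | $\theta/H$ |
| $n=C\to\infty$, $H=2$ | $\log\log C/\log C$ |
| $n\ge C\log C$ | $\big(C/(nH^2\log^3C)\big)^{1/4}$ |

*Table 1. The rate (1) in four regimes.*

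By the second row, two annotators can measure their accuracy to any fixed precision while seeing a vanishing fraction of the classes. By the last row, once samples are plentiful, doubling the annotators is worth as much as quadrupling the samples.

### 4.2. Aggregating labels without losing symmetry

The square root in Proposition 3.1 is hard to estimate when $T$ has small eigenvalues. Aggregating labels should enlarge them, but the transition matrix of a plurality vote is in general not symmetric. We therefore use rules whose expected output is an entrywise image $f[T]$, which is always symmetric.

Form two disjoint panels of $h=\lfloor H/2\rfloor$ annotators. Let $N_j$ be the number of votes for class $j$ that the first panel gives to a sample. For a polynomial $\varphi(t)=\sum_{r\le g}a_rt^r$ with $1\le g\le h$, define $\hat\varphi\in\mathbb R^C$ by
$$\hat\varphi_j=\sum_r a_r\binom{N_j}{r}\Big/\binom hr .$$
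Define $\check\varphi$ in the same way from the second panel, and put $\Lambda=e^{8g^2/h}$.

**Lemma 4.2.** *Given $y=c$, the vector $\hat\varphi$ has mean $(\varphi(T_{cj}))_j$ and*
$$\operatorname{Cov}(\hat\varphi\mid y=c)\preceq 2\Lambda g^{-2}\|\varphi'\|_\infty^2\operatorname{diag}(T_{c1},\dots,T_{cC}).$$

*Proof.* See Appendix A.1. A scalar bound with the same exponential dependence on $g^2/h$ appears in [18]. □

From now on, either $g=1$ or $9\le g\le h$. We also fix an integer $k\ge1$ and put
$$w=\min(1,\sqrt k/g).$$
The next lemma splits the accuracy into a part that can be averaged over samples and a part of size $w$.

**Lemma 4.3.** *There are polynomials $\psi,G$ of degree at most $g$ and a number $\alpha_0$ such that, for every admissible $T$ and every class $c$,*
$$\Big|T_{cc}-\alpha_0-\sum_jG(T_{cj})-\psi(T_{cc})\Big|\lesssim\frac1{gk}.$$
*On $[0,1]$ they satisfy $|\psi(t)|\lesssim wt$, $|G(t)|\lesssim t$ and $|\psi'|,|G'|\lesssim1$. If $w=1$, then $\psi(t)=t$.*

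*Proof.* See Appendix A.2. □

We now choose the aggregation rule. If $g=1$, let $f(t)=t$. Otherwise let $q$ be the largest odd integer with $2q+1\le g$, and set
$$f(t)=t^2\chi(t),\qquad \chi(t)=\frac1{2q}\int_0^t\left(\frac{\sin(q\arcsin(2s-1))}{2s-1}\right)^2ds.\tag{2}$$
This is a polynomial of degree $2q+1$ that rises steeply at $1/2$. Put $\Gamma=f[T]$ and $V=\psi[T]$.

**Lemma 4.4.** *We have $0\le f(t)\le t$ on $[0,1]$, $\|f'\|_\infty\le g$ and $0\prec\Gamma\preceq I$. For every vector $v$,*
$$|v^\top Vv|\lesssim g^{-1}v^\top\Gamma v+w\|\Gamma v\|^2,\qquad \|Vv\|^2\lesssim g^{-2}\|v\|^2+w^2\|\Gamma v\|^2.\tag{3}$$

*Proof.* See Appendix A.3. □

So a direction in which $\Gamma$ has size $1/k$ contributes only $O(1/(gk))$ to the trace of $V$. This is why the two gains multiply.

### 4.3. The estimator

Let $\mu=2\max_i\nu_i$ and $\bar D=D/\mu$, and put
$$S=\bar D^{1/2}\Gamma\bar D^{1/2},\qquad W=\bar D^{1/2}V\bar D^{1/2}.$$
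Each sample gives two matrices,
$$X=\mu^{-1}\bar D^{1/2}\hat f\,\check f^\top\bar D^{1/2},\qquad Z=\mu^{-1}\bar D^{1/2}\hat\psi\,\check f^\top\bar D^{1/2},$$
with means $S^2$ and $WS$. The term still to be estimated is $\operatorname{tr}(DV)=\mu\operatorname{tr}(WS\cdot S^{-1})$. We replace $S^{-1}$ by a polynomial in $S^2$.

Suppose $n\ge2k$. Let $\bar Z$ and $\bar G$ be the averages of $Z$ and of $\sum_j\hat G_j$ over the first $\lceil n/2\rceil$ samples. Let $\bar X_1,\dots,\bar X_{k-1}$ be averages of $X$ over disjoint batches of $\lfloor n/(2k)\rfloor$ of the remaining samples. Compute
$$\hat Q_{-1}=-I,\qquad \hat Q_0=I,\qquad \hat Q_j=(2I-4\bar X_j)\hat Q_{j-1}-\hat Q_{j-2},\tag{4}$$
$$\hat p=\sum_{j=0}^{k-1}c_j\hat Q_j,\qquad c_j=\frac4\pi\left(\frac1{2j+1}-\frac{2j+1}{(2k+1)^2}\right).$$
The estimator is
$$\hat\alpha=\alpha_0+\bar G+\mu\operatorname{tr}(\bar Z\hat p).\tag{5}$$
It takes $k$ matrix products and no eigendecomposition.

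**Theorem 4.5.** *There is a constant $K_0\ge1$ such that, with $z^3=K_0\Lambda^2k^4C/n$ and $\Xi=1+\sum_{r=1}^{k-1}(z/r)^{3r}$,*
$$\big(\mathbb E(\hat\alpha-\alpha)^2\big)^{1/2}\lesssim\frac1{gk}+\frac1{\sqrt n}+\frac{k\Lambda}{g}\sqrt{\frac\Xi n}.$$

*Proof.* See Appendix A.4. □

## 5. Cohen's κ

Let $\nu$ be uniform and $H=2$. The agreement rate is $p_o=\operatorname{tr}M$, and $\kappa=(Cp_o-1)/(C-1)$. Let $\hat\kappa$ be the same expression with the observed agreement rate.

**Proposition 5.1.** *Every admissible $T$ satisfies*
$$\max(p_o,\tfrac12)\le\alpha\le\tfrac1C+(1-\tfrac1C)\sqrt\kappa .$$
*As $n,C\to\infty$, the smallest worst-case error of a function of $\hat\kappa$ tends to $(\sqrt2-1)/4\approx0.104$. If $n/\sqrt C\to0$, then $\mathcal R$ has the same limit. If $n/\sqrt C\to\infty$, then $\limsup\mathcal R\le0.09$.*

*Proof.* See Appendix A.7. □

The uniform-noise formula of [4] is thus the most optimistic reading of κ. With many classes, $\kappa\approx1/2$ is compatible both with accuracy near $0.50$ and with accuracy near $0.71$.

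## 6. Concluding remarks

Annotator accuracy can be measured long before the noise transition matrix can. The optimal method aggregates labels within two panels and then takes a polynomial square root of the agreement between the panels.

**Limitations** The class distribution must be known and have bounded imbalance. The lower bound is for uniform classes, and particular non-uniform distributions can be easier. For $H>\sqrt n$ our bounds may differ by the term $n^{-1/2}$. The rate is a worst case, driven by pairs of nearly indistinguishable classes. We have not optimized constants or run experiments.

# Supplementary Materials

## A. Proofs

### A.1. Proof of Lemma 4.2

Put $t_j=T_{cj}$ and $\sigma_j^2=t_j(1-t_j)$. The mean follows from $\mathbb E\binom{N_j}r=\binom hr t_j^r$. With $A$ ranging over subsets of the panel,
$$\hat\varphi_j=\sum_{r=0}^g\frac{\varphi^{(r)}(t_j)}{r!}\binom hr^{-1}\sum_{|A|=r}\ \prod_{a\in A}(\mathbb 1\{y_a=j\}-t_j).$$
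Indeed, both sides are functions of $N_j$ with mean $\varphi(t)$ under every binomial law with parameters $(h,t)$, so they coincide.

Products over different sets $A$ are orthogonal. With $\Sigma=\operatorname{diag}(t)-tt^\top$, this gives
$$\operatorname{Cov}(\hat\varphi_i,\hat\varphi_j)=\sum_{r=1}^g\binom hr^{-1}\frac{\varphi^{(r)}(t_i)\varphi^{(r)}(t_j)}{r!^2}(\Sigma_{ij})^r .$$
The matrix with entries $(\Sigma_{ij})^r$ is diagonally dominant, so it is at most twice its diagonal. Hence $\operatorname{Cov}(\hat\varphi)\preceq2\operatorname{diag}(\operatorname{Var}\hat\varphi_j)$.

Fix $j$ with $0<t_j<1$ and drop the index. Bernstein's inequality for ellipses [8, Ch. 4] states that $|\varphi'(\zeta)|\le\|\varphi'\|_\infty e^{g\xi}$ for complex $\zeta$, where $\xi\ge0$ solves $\cosh\xi=|\zeta|+|1-\zeta|$. We have
$$|\zeta|+|1-\zeta|\le\frac{|\zeta|^2+t^2}{2t}+\frac{|1-\zeta|^2+(1-t)^2}{2(1-t)}=1+\frac{|\zeta-t|^2}{2\sigma^2},$$
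so $\xi\le|\zeta-t|/\sigma$. Cauchy's estimate for $\varphi'$ on the circle of radius $r\sigma/g$ around $t$ yields
$$\frac{\sigma^r|\varphi^{(r)}(t)|}{r!}\le\frac{\sigma\|\varphi'\|_\infty}{g}\Big(\frac{eg}r\Big)^r .$$
Since $\binom hr\ge(h/r)^r$,
$$\operatorname{Var}\hat\varphi_j\le\frac{t_j\|\varphi'\|_\infty^2}{g^2}\sum_{r\ge1}\Big(\frac{e^2g^2}{hr}\Big)^r\le\frac{t_j\|\varphi'\|^2_\infty}{g^2}\Lambda.\qquad\square$$

### A.2. Proof of Lemma 4.3

If $w=1$, take $\psi(t)=t$, $G=0$ and $\alpha_0=0$.

Otherwise $w=\sqrt k/g$ and $g\ge9$. Fix a smooth function $\zeta$ supported in $[-1/4,1/4]$ with $\zeta(s)=s$ for $|s|\le1/8$. Put
$$\psi_0(t)=w\,\zeta\big((t-\tfrac12)/w\big),\qquad G_0(t)=\big(t-\tfrac12-\psi_0(t)\big)\mathbb 1\{t>\tfrac12\}.$$
Only the diagonal entries of $T$ exceed $1/2$, so
$$T_{cc}=\tfrac12+\sum_jG_0(T_{cj})+\psi_0(T_{cc}).$$
Both functions are smooth and vanish on $[0,1/4]$. Thus $\psi_0(t)/t=O(w)$ and $G_0(t)/t=O(1)$, and both quotients have first derivative $O(1)$ and third derivative $O(w^{-2})$.

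We use Jackson's theorem in its simultaneous form [8, Ch. 8]. For $\varphi\in C^3[0,1]$ and $d\ge3$, it provides a polynomial $\varphi_d$ of degree at most $d$ with
$$\|\varphi-\varphi_d\|_\infty\lesssim d^{-3}\|\varphi'''\|_\infty,\qquad \|\varphi'-\varphi_d'\|_\infty\lesssim d^{-2}\|\varphi'''\|_\infty.$$
Apply it to the two quotients with $d=g-1$, and multiply the results by $t$ to obtain $\psi$ and $G$. Then
$$|\psi(t)-\psi_0(t)|+|G(t)-G_0(t)|\lesssim \frac{t}{g^3w^2}=\frac t{gk}\le wt,$$
and $\psi',G'$ are bounded because $g^{-2}w^{-2}\le1$. The rows of $T$ sum to one, so the claim holds with $\alpha_0=1/2$. □

### A.3. Proof of Lemma 4.4

For $g=1$ we have $V=\Gamma=T$ and $w=1$, and all claims are immediate. Let $g\ge9$, so that $2q\ge g/2$.

**The polynomial.** The integrand in (2) is at most $\min(q^2,(2s-1)^{-2})$. It is at least $4q^2/\pi^2$ when $|2s-1|\le1/q$. So $\chi$ is nondecreasing, $0\le\chi\le1$, $\chi'\le q/2$, and
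$$\chi(\tfrac12)-\chi(\tfrac12-s)\ge\tfrac1{20}\min(1,gs)\qquad(0\le s\le\tfrac12).$$
It follows that $0\le f(t)\le t^2$, $\|f'\|_\infty\le g$ and $f(1/2)\ge1/80$. The row sums of $\Gamma$ are at most one, so $\Gamma\preceq I$.

**Diagonal dominance.** Let $s_i=\frac12-\max_{j\ne i}T_{ij}>0$ and $\delta_i=\min(1,gs_i)$. Since $T_{ii}>1/2$ and $\sum_{j\ne i}T_{ij}^2\le1/4$,
$$\Gamma_{ii}-\sum_{j\ne i}\Gamma_{ij}\ge\frac{\chi(\frac12)-\chi(\frac12-s_i)}4\ge\frac{\delta_i}{80}.\tag{6}$$
Hence $\sum_i\delta_iv_i^2\le80\,v^\top\Gamma v$, and $\Gamma\succ0$.

**Twins.** Call distinct classes $i,i'$ *twins* if $T_{ii'}>1/4$. A class has at most one twin. A class without a twin has $s_i\ge1/4$ and $\delta_i=1$. Twins satisfy
$$s_i=s_{i'}=\tfrac12-T_{ii'}=(T_{ii}-\tfrac12)+\sum_{j\ne i,i'}T_{ij}.\tag{7}$$

Let $\delta v$ be the vector with entries $\delta_iv_i$. From $2|v_iv_j|\le v_i^2+v_j^2$ and (6),
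$$(\delta v)^\top\Gamma v\ge\sum_iv_i^2\Big(\frac{\delta_i^2}{80}-\frac12\sum_{j\ne i}\Gamma_{ij}(\delta_j-\delta_i)\Big).$$
If $\delta_i=1$, the inner sum is nonpositive. Otherwise $i$ has a twin, which contributes zero. By (7), the other terms total at most $s_i^2=\delta_i^2/g^2\le\delta_i^2/80$. Thus $(\delta v)^\top\Gamma v\ge\|\delta v\|^2/160$, and
$$\|\delta v\|\le160\|\Gamma v\|.\tag{8}$$

Let $\Pi$ be the orthogonal projection whose entries are $1/2$ on each $2\times2$ block of twins and zero elsewhere. We claim that $E=\Gamma-2f(\frac12)\Pi$ satisfies $|E_{ij}|\le4T_{ij}\delta_j$.

- Inside a block of twins, $|T_{ij}-\frac12|\le s_j$. So $|E_{ij}|\le\delta_j$, and $T_{ij}>1/4$.
- Elsewhere, $0\le E_{ij}\le T_{ij}^2$. Either $j$ has no twin and $\delta_j=1$, or (7) gives $T_{ij}\le s_j\le\delta_j$.

Since $\|T\|\le1$, the claim gives $\|Ev\|\le4\|\delta v\|$. With (8) we obtain
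$$\|\Pi v\|\lesssim\|\Gamma v\|.\tag{9}$$

**Comparison.** Let $F=V-2\psi(\frac12)\Pi$. Its $i$-th absolute row sum is $O(w)$, because $|\psi(t)|\lesssim wt$. It is also $O(s_i)$: for twins this follows from (7) and $|\psi'|\lesssim1$, and otherwise from $s_i\ge1/4$. Since $\min(w,s_i)\le\delta_i/g+w\delta_i^2$, inequalities (6) and (8) give
$$\sum_{i,j}|F_{ij}|v_i^2\lesssim g^{-1}v^\top\Gamma v+w\|\Gamma v\|^2=:B.$$
As $F$ is symmetric, $|v^\top Fv|\lesssim B$. By Cauchy–Schwarz in each row, $\|Fv\|^2\lesssim wB$. Now (3) follows from (9), $|\psi(\frac12)|\lesssim w$ and $(w/g)v^\top\Gamma v\le g^{-2}\|v\|^2+w^2\|\Gamma v\|^2$. □

### A.4. Proof of Theorem 4.5

The eigenvalues of $S$ lie in $(0,1/2]$. For $\gamma=\sin\phi$ with $0<\phi\le\pi/6$, define the even polynomials
$$Q_j(\gamma)=\frac{\sin(2j+1)\phi}{\sin\phi},\quad P_i(\gamma)=\frac{\sin2i\phi}{\sin2\phi},\quad p=\sum_{j=0}^{k-1}c_jQ_j,\quad b_l=\sum_{j=l}^{k-1}c_jP_{j+1-l}.$$
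Note that $|\gamma Q_j|\le1$, $|Q_j|\le2j+1$ and $|P_i|\le i$.

**Lemma A.1.** *We have $|1-\gamma p(\gamma)|\lesssim\min(1,(k\gamma)^{-2})$ and, for $l\ge1$, $|\gamma b_l(\gamma)|\lesssim\min(1,(l\gamma)^{-1})$.*

*Proof.* Consider a sum $\sum_{i\ge1}a_i\sin(2i-\sigma)\phi$ with $\sigma\in\{0,1\}$ and nonincreasing coefficients $0\le a_i\lesssim1/i$. By Abel summation, its tail from index $i$ is at most $a_i/\gamma$ in absolute value. The terms with $i\le1/\phi$ total $O(1)$. So the sum is $O(\min(1,a_1/\gamma))$. This proves the bound on $b_l$, and also $|\gamma p|\lesssim1$.

Let $d_j=\min\big((2j+1)/(2k+1)^2,\,1/(2j+1)\big)$ for $j\ge0$, and $d_{-1}=-d_0$. The Fourier series of the square wave gives $1-\gamma p=\frac4\pi\sum_{j\ge0}d_j\sin(2j+1)\phi$. Summing by parts twice,
$$4\gamma^2(1-\gamma p)=\frac4\pi\sum_{j\ge0}(2d_j-d_{j-1}-d_{j+1})\sin(2j+1)\phi .$$
The sequence $d_j$ is linear up to $j=k$ and convex afterwards. Its second differences have absolute sum at most $6/(2k+1)^2$. □

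**Lemma A.2.** *Let $R$ be a nonnegative $C\times C$ matrix with row sums at most one. Let $\Delta_1,\dots,\Delta_r$ be independent centred matrices with $\mathbb E\langle\Delta_s,B\rangle^2\le\tau\sum_{ij}R_{ij}B_{ij}^2$ for all $B$. For fixed matrices $B_s$,*
$$\mathbb E\big(\operatorname{tr}(\Delta_1B_1\cdots\Delta_rB_r)\big)^2\le C\tau^r\prod_{s=1}^r\|B_s\|^2,$$
$$\mathbb E\|B_0\Delta_1B_1\cdots\Delta_rB_r\|_F^2\le C\tau^r\prod_{s=0}^r\|B_s\|^2 .$$

*Proof.* Both quantities are sums of expected squares of multilinear forms. Replace the $\Delta_s$, one at a time, by independent matrices with independent centred entries of variance $\tau R_{ij}$. By hypothesis this cannot decrease them. Writing $\tilde B$ for the entrywise square, they become
$$\tau^r\operatorname{tr}(R\tilde B_1\cdots R\tilde B_r)\quad\text{and}\quad\tau^r\mathbf 1^\top\tilde B_0R\tilde B_1\cdots R\tilde B_r\mathbf 1.$$
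The row sums of $\tilde B$ are at most $\|B\|^2$, which gives both bounds. □

**Bias.** Since $I/(2\beta)\preceq\bar D\preceq I/2$, we have $\bar D^{1/2}\Gamma^2\bar D^{1/2}\preceq2\beta S^2$. So (3) gives
$$\pm W\preceq K(S/g+wS^2).\tag{10}$$
The batches are independent and the $Q_j$ satisfy the recursion (4) with $S^2$ in place of $\bar X_j$. Hence $\mathbb E\hat p=p(S)$. Computing the trace in an eigenbasis of $S$ and using $\mu\le2\beta/C$,
$$\mu\,\big|\operatorname{tr}\big(W(I-Sp(S))\big)\big|\lesssim\max_\gamma\Big(\frac\gamma g+w\gamma^2\Big)\min\big(1,(k\gamma)^{-2}\big)\le\frac1{gk}+\frac w{k^2}\le\frac2{gk}.$$
With Lemma 4.3, the bias of $\hat\alpha$ is $O(1/(gk))$.

**Moments of one sample.** By Lemma 4.2, $\operatorname{Var}\bar G\lesssim(1+\Lambda/g^2)/n$, which is within the claimed bound. The same lemma, with $0\le f(t)\le t$ and Cauchy–Schwarz for the mean, gives
$$\mathbb E[\hat f\hat f^\top\mid y=c]\preceq3\Lambda\operatorname{diag}(T_{c1},\dots,T_{cC}).\tag{11}$$
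The panels are independent given $y$, so $\mathbb E\langle X,B\rangle^2\lesssim\Lambda^2\mu^{-2}\sum_{ij}M_{ij}B_{ij}^2$. The row sums of $M$ are at most $\mu$, and $\mu\ge2/C$. Therefore Lemma A.2 applies to $\Delta_l=4(S^2-\bar X_l)$, with $R=M/\mu$ and $\tau=K\Lambda^2Ck/n$.

Lemma 4.2 also gives $\mathbb E\hat\psi\hat\psi^\top\preceq K\mu(V^2+\Lambda g^{-2}I)$. By (3),
$$\bar D^{1/2}\,\mathbb E[\hat\psi\hat\psi^\top]\,\bar D^{1/2}\preceq K\mu\Lambda U^2,\qquad U=I/g+wS.\tag{12}$$

**Expansion of the recursion.** All polynomials below are evaluated at $S$. Solving (4) gives $\hat Q_j=Q_j+\sum_{l=1}^jP_{j+1-l}\Delta_l\hat Q_{l-1}$. Iterating,
$$\hat Q_j=Q_j+\sum_{r\ge1}\ \sum_{1\le l_1<\dots<l_r\le j}P_{j+1-l_r}\Delta_{l_r}P_{l_r-l_{r-1}}\cdots P_{l_2-l_1}\Delta_{l_1}Q_{l_1-1}.\tag{13}$$
The same expansion holds for $\hat p-p$, with $b_{l_r}$ as the first factor. Terms with different index sets are orthogonal. For $l\le k$, the AM–GM inequality gives
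$$1+\sum_{r\ge1}\tau^r\!\!\sum_{1\le l_1<\dots<l_{r+1}=l}\ \prod_{s=1}^r(l_{s+1}-l_s)^2\le1+\sum_{r=1}^{k-1}\tau^r\binom kr\Big(\frac kr\Big)^{2r}\le\Xi,\tag{14}$$
where $K_0$ is chosen so that $z^3\ge e\tau k^3$.

**Variance from $\hat p$.** The conditional mean of $\operatorname{tr}(\bar Z\hat p)$ given $\hat p$ is $\operatorname{tr}(WS\hat p)$. In a term with last index $l_r=l$, cyclicity of the trace merges the outer factors into $Q_{l_1-1}WSb_l$.

Put $Y=S+I/l$. Then (10) gives $\|Y^{-1}WY^{-1}\|\lesssim w+l/g$. Moreover $\|Q_{l_1-1}Y\|\le3$, and $\|YSb_l\|\lesssim1/l$ by Lemma A.1. The merged factor therefore has norm $O(w/l+1/g)$. By Lemma A.2, (14) and $w^2\le k/g^2$,
$$\operatorname{Var}\operatorname{tr}(WS\hat p)\lesssim C\tau\,\Xi\sum_{l=1}^{k-1}\Big(\frac wl+\frac1g\Big)^2\lesssim\frac{C^2\Lambda^2k^2\,\Xi}{g^2n}.$$

**Variance from $\bar Z$.** For a fixed matrix $B$, apply (11) to the second panel and then (12) to the first:
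$$\mathbb E\big(\operatorname{tr}(ZB)\big)^2\lesssim\Lambda\mu^{-2}\,\mathbb E\|B\bar D^{1/2}\hat\psi\|^2\lesssim C\Lambda^2\|BU\|_F^2 .$$
For $0\le i\le j$ we have $\|Q_iU\|\le(2j+1)/g+w$. So (13), (14) and Lemma A.2 give $\mathbb E\|\hat Q_jU\|_F^2\le C\,\Xi\,((2j+1)/g+w)^2$. By the triangle inequality,
$$\big(\mathbb E\|\hat pU\|_F^2\big)^{1/2}\lesssim\sqrt{C\Xi}\,\big(k/g+w\log(ek)\big)\lesssim\sqrt{C\Xi}\;k/g .$$
Thus the expected conditional variance of $\operatorname{tr}(\bar Z\hat p)$ is also $O(C^2\Lambda^2k^2\Xi/(g^2n))$. Multiplying both contributions by $\mu^2\lesssim C^{-2}$ completes the proof. □

### A.5. Proof of Theorem 4.1(a): upper bound

Let $\eta\le1/6$ be a small constant. Put
$$g^*=\eta\min\big(h,\sqrt{h(1+u)}\big),\qquad k=\max\Big(1,\Big\lfloor\frac{\eta L}{u+\sqrt u}\Big\rfloor\Big).$$
Take $g=\lfloor g^*\rfloor$ if $g^*\ge9$, and $g=1$ otherwise. Then
$$\frac1{gk}\lesssim\frac{u+\sqrt u}{\eta^2L}\Big(\frac1H+\frac1{\sqrt{H(1+u)}}\Big)\lesssim\frac\varepsilon{\eta^2}.$$
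Also $\Lambda\le Ke^{u/4}$, with $K$ independent of $\eta$. By Theorem 4.5, it suffices to show that $n\ge2k$ and $\Lambda^2k^4\Xi\lesssim n$.

If $k=1$, then $\Xi=1$, and both claims follow from $n\ge2$ and $e^u\le1+\sqrt{nL}\lesssim n$.

Let $k\ge2$, so that $u\le\eta L/2$. Since $\bar C=n^2$ would force $u\ge L/4$, we have $\bar C=C$ and $C/n=(e^u-1)^2/L$. We use $(z/r)^r\le z^r/r!$ in two cases.

- If $u\le1$, then $k\le\eta L/\sqrt u$ gives $z^3\le K\eta^4L^3$, and $\Xi\le e^{3z}$.
- If $u>1$, then $k\le\eta L/u$ gives $z^3\le K\eta k^3e^{3u}$. For small $\eta$ we get $z\le ke^u$, and so $\Xi\le e^{3uk+3k}\le e^{6\eta L}$.

For small $\eta$, both cases give $z^3\le\Xi\le(eC)^{1/4}$. Therefore $k^4/n\le z^3/C\le1$, so $n\ge2k$. Likewise $\Lambda^2k^4\Xi/n\le z^3\Xi/C\lesssim1$.

Finally, suppose $H^2\le n$. Since $u^2\gtrsim\min(\bar CL/n,1)$, $L^3\lesssim\bar C$ and $L^4\lesssim n$, we have $\varepsilon^4\ge u^2/(nL^4)\gtrsim n^{-2}$. □

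### A.6. Proof of Theorem 4.1(b): lower bound

We use [5, Lemma 1], together with Bernstein's estimate for the best approximation of $|x|$ quoted there. For every $m\ge1$ there are laws $\pi_0,\pi_1$ on $[-1,1]$ with equal moments up to order $2m$ and
$$\int|x|\,d\pi_1-\int|x|\,d\pi_0\ge c/m,$$
where $c>0$ is absolute.

**Two priors.** Form $J=\lfloor\bar C/2\rfloor$ groups, each consisting of $\lfloor\lfloor C/2\rfloor/J\rfloor$ pairs of classes, with all pairs disjoint. The remaining classes are labelled perfectly. Each group has the same probability $\omega$, with $J\omega\ge1/3$ and $\omega\le3/\bar C$. On every pair of group $b$, let $T$ have the block
$$\frac12\begin{pmatrix}1+\theta_b&1-\theta_b\\1-\theta_b&1+\theta_b\end{pmatrix},\qquad\theta_b=\lambda|x_b|.$$
Here $\lambda\in(0,1]$ is chosen below, and under prior $i\in\{0,1\}$ the $x_b$ are independent with law $\pi_i$.

The prior means of $\alpha$ differ by at least $c\lambda/(6m)$. All values of $\alpha$ lie in an interval of length $\lambda/2$, and clipping an estimator to it can only reduce the error. Comparing the means of a clipped estimator under the two priors gives
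$$2\mathcal R\ge\frac{c\lambda}{6m}-\frac\lambda2\,\mathrm{TV},\tag{15}$$
where TV is the total variation distance between the two laws of the data.

**Total variation.** The labels reveal which pair, or remaining class, each sample belongs to. This assignment has the same law under both priors. Given it, the groups are independent, and a group receives $N\sim\mathrm{Bin}(n,\omega)$ samples.

Code the labels of a sample as signs $s\in\{\pm1\}^H$. Their density with respect to the uniform law is
$$\ell_\theta(s)=\tfrac12\prod_a(1+\theta s_a)+\tfrac12\prod_a(1-\theta s_a).$$
The inner product of $\ell_\theta$ and $\ell_{\theta'}$ is $\Phi(\theta\theta')$, where $\Phi(v)=\frac12(1+v)^H+\frac12(1-v)^H$. Write $\Phi(v)^N=\sum_ra_rv^{2r}$, with $a_r\ge0$. For any $v\ge\lambda^2$, the squared $L^2$ distance between the two mixture densities of a group is
$$\sum_{r>m}a_r\lambda^{4r}\Big(\int x^{2r}d(\pi_1-\pi_0)\Big)^2\le(\lambda^2/v)^{2m}\,\Phi(v)^N .$$
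Taking square roots, averaging over $N$ and summing over groups,
$$\mathrm{TV}\le J(\lambda^2/v)^m\exp\big(n\omega(\Phi(v)-1)/2\big).$$

**Parameters.** Let $\rho=\sqrt{\bar CL/n}$ and $v=e^{u/H}-1$, so that $(1+v)^H=1+\rho$. Then $\Phi(v)-1\le\rho^2$. For $v\le1$ this follows from $(1-v)^H\le1/(1+\rho)$. For $v>1$ it follows from $\Phi(v)\le1+\rho$ and $\rho>1$.

Take $\lambda^2=\min(1,v/e)$ and $\xi=\log(v/\lambda^2)=\max(1,\log v)$. Take $m=\lceil AL/\xi\rceil$ for a constant $A$. Since $1\le\xi\le L$, we have $m\le(A+1)L/\xi$. Also $\mathrm{TV}\le e^{(5/2-A)L}$, which is at most $c/(6m)$ when $A$ is a large absolute constant. So (15) gives $\mathcal R\gtrsim\lambda\xi/L$.

If $u/H\le2$, then $\lambda\ge\sqrt{u/(eH)}$ and $\xi\ge1$. If $u/H>2$, then $\lambda=1$ and $\xi\ge u/(2H)$. In both cases $\lambda\xi/L\gtrsim\varepsilon$. □

### A.7. Proof of Proposition 5.1

The eigenvalues of $T$ lie in $(0,1]$, and one of them equals 1. Their mean is $\alpha$ and their mean square is $p_o$. The mean square of the other $C-1$ is κ. Jensen's inequality and Assumption 1 give the stated bounds, and also $\alpha\le\sqrt{p_o}$.

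**Functions of $\hat\kappa$.** The interval $[\max(p_o,\frac12),\sqrt{p_o}]$ has length at most $(\sqrt2-1)/2$. Its midpoint is uniformly continuous in $p_o$, so the estimated midpoint has error at most $(\sqrt2-1)/4+o(1)$.

For the converse, let $T^{(0)}$ pair the classes by a uniformly random matching, with all entries $1/2$ on each pair. If $C$ is odd, the unmatched class is labelled perfectly. Let $T^{(1)}$ be the uniform-noise matrix with the same $p_o=1/2+O(1/C)$. The accuracies tend to $1/2$ and $1/\sqrt2$. The $n$ agreement indicators have the same joint law in both cases, which gives the lower bound for functions of $\hat\kappa$.

**Few samples.** Both laws of the data are invariant under renaming classes. Their total variation distance therefore equals that between the patterns of equal labels. Labels of different samples are independent and uniform, so with probability $1-O(n^2/C)$ no two samples share a label. On that event the agreement indicators determine the pattern. The distance is thus $O(n^2/C)$, and for $n=o(\sqrt C)$ the lower bound applies to every estimator.

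**Many samples.** The polynomial $0.05+2x^2-1.1x^4-x$ equals $\pm0.05$ at the endpoints of $[0,1]$. Its two interior extrema, near $0.272$ and $0.788$, are below $0.081$ in absolute value. Since $M=T^2/C$,
$$\big|\alpha-(0.05+2\operatorname{tr}M-1.1\,C\operatorname{tr}M^2)\big|\le0.09 .$$
The observed agreement rate estimates $\operatorname{tr}M$ with variance $O(1/n)$. Estimate $\operatorname{tr}M^2=\sum_{ij}M_{ij}^2$ by the fraction of pairs of samples that received the same ordered pair of labels. This U-statistic is unbiased, with variance $O(n^{-2}\sum M_{ij}^2+n^{-1}\sum M_{ij}^3)$. Since $M_{ij}\le1/C$, the resulting estimate of $C\operatorname{tr}M^2$ has variance $O(C/n^2+1/n)$, which tends to zero when $n/\sqrt C\to\infty$. □
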